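\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\PO}{\mathrm{P}_{\Omega}}

\title{\bf A Short Convergence Proof for the Gradient Support Projection Algorithm with an Arbitrary Measurement Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A\in\R^{M\times N}$ and $b\in\R^M$ be given. The gradient support projection algorithm of Pan, Xiu and Zhou seeks to minimize $\frac12\|Ax-b\|^2$ over the nonnegative $s$-sparse vectors. Their main theorem says that the iterates converge to a local minimizer when $A$ is $s$-regular. We give a short, self-contained proof. By comparing each iterate with the later iterates that have the same support, we show that the steps decay geometrically. No argument about bounded level sets, accumulation points or isolated stationary points is needed. As a result, the theorem holds for every matrix $A$, and the convergence is R-linear.
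\end{abstract}

\section{Introduction}

This paper concerns the affine feasibility problem with sparsity and nonnegativity,
\begin{equation}\label{afp}
\text{find } x\in\R^N \text{ such that } Ax=b,\quad x\ge 0,\quad \|x\|_0\le s.
\end{equation}
Here $0\neq A\in\R^{M\times N}$, $b\in\R^M$, $1\le s<N$, and $\|x\|_0$ is the size of $\supp(x)=\{i\mid x_i\ne0\}$. Write $S=\{x\mid \|x\|_0\le s\}$ and $\Omega=S\cap\R^N_+$. The least squares model of (\ref{afp}) is
\begin{equation}\label{p}
\min\ r(x):=\tfrac12\|Ax-b\|^2\qquad \text{s.t.}\quad x\in\Omega .
\end{equation}
Pan, Xiu and Zhou \cite{PXZ} treat (\ref{p}) by the gradient support projection algorithm (GSPA), a version of iterative hard thresholding (IHT) \cite{BD} with an Armijo-type stepsize. Their main result \cite[Theorem 4.2]{PXZ} is that a sequence generated by GSPA converges to a local minimizer of (\ref{p}) if $A$ is \emph{$s$-regular}, that is, if every set of $s$ columns of $A$ is linearly independent.

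Known proofs of such results mostly follow one of two routes. Beck and Eldar \cite[Theorem 3.2]{BE}, whose proof is adapted in \cite{PXZ}, show that the iterates are bounded, that their accumulation points are stationary, that the stationary points are finite in number, and that a sequence with vanishing steps cannot travel between them. Cartis and Thompson \cite[Lemma 3.5]{CT} give a direct variant, which compares each iterate with the least squares solution on its support. Extensions to restricted strongly convex objectives appear in \cite{PZXQ,Zhou}. The second route, due to Attouch, Bolte and Svaiter \cite{ABS}, starts from an accumulation point and traps the sequence near it by the Kurdyka--\L ojasiewicz (KL) inequality. Li and Pong \cite{LP} and Alcantara and Lee \cite{AL} develop it for sparsity constraints, with rates. There is also a local theory based on unions of nonexpansive maps; see Tam \cite{Tam}.

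We prove directly that the iterates form a Cauchy sequence. From some index on, every support that occurs does so infinitely often. So the limit of $r(x^k)$ is approached inside the coordinate subspace of the current iterate, and on that subspace $r$ is an ordinary least squares function. This gives a one-line recursion for the objective gap, and the steps decay geometrically. The same estimate shows that the limit is stationary, hence a local minimizer. We obtain the theorem of \cite{PXZ} without $s$-regularity and with a linear rate. No result from the literature is used in the proof.

The ingredients have a history. Lemma \ref{PL} is Polyak's inequality \cite{Polyak} for least squares (see also \cite{KNS}); local forms of it are applied support by support in \cite{LP} and in \cite[Theorem 3.2]{AL}, which is the closest earlier result we know. Lemma \ref{step} gives the usual sufficient decrease and relative error conditions \cite{ABS}. Deriving linear convergence from such estimates without bounded level sets is the method of Luo and Tseng \cite{LT} for convex feasible sets. Restricting attention to the indices that recur is also a familiar device; see \cite{Tam}. Our contribution is the observation that this device allows the \emph{global} form of Polyak's inequality to be used, so that nothing has to be localized.

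Section 2 contains two elementary facts about model (\ref{p}). Section 3 recalls GSPA and proves its convergence. Section 4 comments on the line search and on related statements, and Section 5 concludes.

\section{Optimality Conditions for Model (\ref{p})}

For $\Gamma\subseteq\{1,\dots,N\}$, let $\R^\Gamma=\{x\in\R^N\mid\supp(x)\subseteq\Gamma\}$, let $A_\Gamma$ consist of the columns of $A$ indexed by $\Gamma$, and let $\nabla_\Gamma r(x)=A_\Gamma^T(Ax-b)$. Put $L=\lambda_{\max}(A^TA)$, and denote by $\PO(u)$ the set of points of the closed set $\Omega$ nearest to $u$. Expanding squares gives
\begin{equation}\label{taylor}
r(z)=r(x)+\langle\nabla r(x),z-x\rangle+\tfrac12\|A(z-x)\|^2 .
\end{equation}
It also shows that, for $\alpha>0$, a point $y\in\Omega$ lies in $\PO(x-\alpha\nabla r(x))$ if and only if
\begin{equation}\label{proj}
\langle\nabla r(x),y-z\rangle\le\frac{\|z-x\|^2-\|y-x\|^2}{2\alpha}\qquad\text{for all } z\in\Omega .
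\end{equation}

\begin{definition}[\cite{BE,PXZ}]
Let $\alpha>0$. A point $x^*\in\Omega$ is \emph{$\alpha$-stationary} if $x^*\in\PO(x^*-\alpha\nabla r(x^*))$.
\end{definition}

Stationarity is sufficient for local optimality. For the set $S$ this is known; see \cite[Proposition 3.2]{Tam}.

\begin{pro}\label{local}
Let $x^*$ be $\alpha$-stationary. Then every $x\in\Omega$ close enough to $x^*$ satisfies
\[
\|x-x^*\|_0\le s\qquad\text{and}\qquad r(x)\ge r(x^*)+\tfrac12\|A(x-x^*)\|^2 .
\]
\end{pro}

\begin{proof}
For $x\in\Omega$ near $x^*$ we have $\supp(x^*)\subseteq\supp(x)$. Hence $d=x-x^*$ is $s$-sparse, and $x^*+td\in\Omega$ for $0<t\le1$. Taking $z=x^*+td$ in (\ref{proj}) at the stationary point gives $\langle\nabla r(x^*),d\rangle\ge-t\|d\|^2/(2\alpha)$. Let $t\to0$ and apply (\ref{taylor}).
\end{proof}

The second fact bounds the decrease that is available within one coordinate subspace.

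\begin{lemma}\label{PL}
There is a constant $\kappa>0$, depending only on $A$, such that
\[
r(y)-r(z)\le\kappa\|\nabla_\Gamma r(y)\|^2\qquad\text{for all $\Gamma$ and all } y,z\in\R^\Gamma .
\]
\end{lemma}

\begin{proof}
Let $p$ be the orthogonal projection of $Ay-b$ onto the range $V$ of $A_\Gamma$. The vectors $Ay-b$ and $Az-b$ have the same component in $V^\perp$, so $r(y)-r(z)\le\frac12\|p\|^2$. The map $A_\Gamma^T$ has kernel $V^\perp$, so it is injective on $V$ and sends $p$ to $\nabla_\Gamma r(y)$. Thus $\frac12\|p\|^2\le\kappa_\Gamma\|\nabla_\Gamma r(y)\|^2$ for some $\kappa_\Gamma>0$ depending only on $A_\Gamma$. Take $\kappa=\max_\Gamma\kappa_\Gamma$.
\end{proof}

\section{Gradient Support Projection Algorithm}

The algorithm of \cite{PXZ} is recalled below. We write $\bar\alpha$ for the initial stepsize, called $\alpha_0$ there, and $x^k(\alpha)$ for a point of $\PO(x^k-\alpha\nabla r(x^k))$, with ties broken arbitrarily. As in the convergence theorems of \cite{PXZ}, the stopping test is ignored and we consider the infinite sequence generated.

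\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lp{12.8cm}}
\multicolumn{2}{c}{The framework of GSPA}\\ \hline
\textbf{Step 0}& Choose $0<\bar\alpha<\frac1L$, $0<\sigma\le\frac1{4L}$ and $0<\beta<1$. Put $x^0=0$ and $k=0$, and let $\Gamma^0$ be the support of a point of $\PO(A^Tb)$.\\
\textbf{Step 1}& If $\supp(x^k(\bar\alpha))=\Gamma^k$, put $\alpha_k=\bar\alpha$. Otherwise let $\alpha_k$ be the first $\alpha$ among $\bar\alpha\beta,\bar\alpha\beta^2,\dots$ with $r(x^k)-r(x^k(\alpha))\ge\frac{\sigma}{2\alpha^2}\|x^k(\alpha)-x^k\|^2$.\\
\textbf{Step 2}& Put $x^{k+1}=x^k(\alpha_k)$ and $\Gamma^{k+1}=\supp(x^{k+1})$. Increase $k$ by one and return to Step 1.\\ \hline
\end{tabular}
\end{center}

\begin{lemma}\label{step}
Let $v_k=\|x^{k+1}-x^k\|/\alpha_k$ and $c=\frac12\min\{\sigma,\bar\alpha(1-\bar\alpha L)\}>0$. Then, for all $k$,
\[
\textup{(a)}\ \ r(x^k)-r(x^{k+1})\ge c\,v_k^2,\qquad\qquad
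\textup{(b)}\ \ \|\nabla_{\Gamma^{k+1}}r(x^{k+1})\|\le v_k .
\]
\end{lemma}

\begin{proof}
(a) By (\ref{taylor}), and (\ref{proj}) with $z=x=x^k$,
\begin{equation}\label{descent}
r(x^k)-r(x^k(\alpha))\ge\frac{1-\alpha L}{2\alpha}\,\|x^k(\alpha)-x^k\|^2 .
\end{equation}
This proves (a) when $\alpha_k=\bar\alpha$. Otherwise (a) follows from the test in Step 1.

(b) A positive coordinate of $x^{k+1}$ can be moved slightly in either direction without leaving $\Omega$. Since $x^{k+1}$ is a nearest point to $x^k-\alpha_k\nabla r(x^k)$, these two vectors must agree on $\Gamma^{k+1}$. As $\nabla r(x^{k+1})=\nabla r(x^k)+A^TA(x^{k+1}-x^k)$, it follows that
\[
\alpha_k\nabla_{\Gamma^{k+1}}r(x^{k+1})=\big[(I-\alpha_kA^TA)(x^k-x^{k+1})\big]_{\Gamma^{k+1}} .
\]
Finally, $\|I-\alpha_kA^TA\|\le1$ because $0<\alpha_k<1/L$.
\end{proof}

The two lemmas give convergence of the whole sequence.

\begin{theorem}\label{conv}
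Every sequence $\{x^k\}$ generated by GSPA converges to a point $x^*\in\Omega$. Moreover, $\|x^k-x^*\|$ and $v_k$ are $O(q^k)$ for some $q\in(0,1)$.
\end{theorem}

\begin{proof}
By Lemma \ref{step}(a), $r(x^k)$ decreases to a limit $r_\infty\ge0$. Put $e_k=r(x^k)-r_\infty\ge0$. There are finitely many supports, so we can choose $K\ge1$ such that each $\Gamma^k$ with $k\ge K$ occurs infinitely often.

Let $k\ge K$. Apply Lemma \ref{PL} with $y=x^{k+1}$ and $z=x^j$, and let $j\to\infty$ through the indices with $\Gamma^j=\Gamma^{k+1}$. Together with Lemma \ref{step}, this gives
\begin{equation}\label{key}
e_{k+1}\le\kappa\|\nabla_{\Gamma^{k+1}}r(x^{k+1})\|^2\le\kappa v_k^2\le\frac{\kappa}{c}\,(e_k-e_{k+1}).
\end{equation}
Thus $e_{k+1}\le q^2e_k$, where $q=\sqrt{\kappa/(\kappa+c)}<1$. For $j\ge k\ge K$ we get $v_j\le\sqrt{e_j/c}\le q^{j-k}\sqrt{e_k/c}$. The step lengths $\alpha_jv_j$ are therefore summable, so $x^k$ converges to some $x^*\in\Omega$, and
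\begin{equation}\label{tail}
\|x^k-x^*\|\le\sum_{j\ge k}\alpha_jv_j\le C\sqrt{e_k}\,\sup_{j\ge k}\alpha_j\qquad(k\ge K),\qquad C=\frac1{(1-q)\sqrt c}.
\end{equation}
The rates follow from $\alpha_j\le\bar\alpha$ and $\sqrt{e_k}=O(q^k)$.
\end{proof}

It remains to identify the limit. We do not assume a lower bound on the stepsizes, since (\ref{tail}) supplies what is needed.

\begin{theorem}\label{main}
For any matrix $A$, every sequence generated by GSPA converges to a local minimizer $x^*$ of \textup{(\ref{p})}, which is $\alpha$-stationary for some $\alpha>0$. If $A$ is $s$-regular, there is also $\gamma>0$ such that $r(x)\ge r(x^*)+\gamma\|x-x^*\|^2$ for all $x\in\Omega$ near $x^*$.
\end{theorem}

\begin{proof}
Keep the notation of the last proof, and note that $r(x^*)=r_\infty$. By Proposition \ref{local}, it suffices to show that $x^*$ is $\alpha$-stationary. The last claim then holds with $\gamma=\frac12\min_{|\Gamma|=s}\lambda_{\min}(A_\Gamma^TA_\Gamma)$.

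Case 1. $e_k=0$ for some $k$. Then $v_j=0$ for all $j\ge k$. So $x^k=x^{k+1}=x^*$, and $x^*$ is $\alpha_k$-stationary.

Case 2. $e_k>0$ for all $k$. Let $k\ge K$ and $\Gamma=\Gamma^k$. Passing to the limit along the iterates with support $\Gamma$, and using Lemma \ref{step}(b) with $v_j\to0$, we find $x^*\in\R^\Gamma$ and $\nabla_\Gamma r(x^*)=0$. So (\ref{taylor}) and (\ref{tail}) give
\[
e_k=\tfrac12\|A(x^k-x^*)\|^2\le\tfrac12LC^2\,e_k\,\sup_{j\ge k}\alpha_j^2 .
\]
Dividing by $e_k$ shows that $\alpha_j$ does not tend to $0$. Hence there is $\alpha>0$ with $\alpha_j\ge\alpha$ for infinitely many $j$. For these $j$ and any $z\in\Omega$, (\ref{proj}) yields
\[
\langle\nabla r(x^j),x^{j+1}-z\rangle\le\frac{\|z-x^j\|^2}{2\alpha}.
\]
In the limit this is (\ref{proj}) with $x=y=x^*$, so $x^*$ is $\alpha$-stationary.
\end{proof}

\begin{remark}
Theorem \ref{main} contains \cite[Theorem 4.2]{PXZ}. The recursion (\ref{key}) replaces the boundedness argument, the count of stationary points and the separation argument of \cite{BE,PXZ}. Compared with the KL route \cite{ABS,LP,AL}, it needs no accumulation point, no subdifferential calculus and no induction to keep the iterates in a neighborhood. The proof also uses no explicit formula for $\PO$, no tangent or normal cones, and no distinction between $\|x^*\|_0=s$ and $\|x^*\|_0<s$.
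\end{remark}

\section{Comments}

Nothing in this section is needed for Theorems \ref{conv} and \ref{main}.

\subsection{The Auxiliary Convergence Statements}

Theorem 4.1 of \cite{PXZ} states that $v_k\to0$, that accumulation points are $\alpha$-stationary, and that $\nabla^C_\Omega r(x^k)\to0$. The first two statements were proved above. In the third, $\nabla^C_\Omega r(x)$ is the projection of $-\nabla r(x)$ onto the Clarke tangent cone $T^C_\Omega(x)$. This closed convex cone consists of the vectors $d$ such that, whenever $z^n\to x$ in $\Omega$ and $t_n\downarrow0$, there are $d^n\to d$ with $z^n+t_nd^n\in\Omega$.

We check that $T^C_\Omega(x)\subseteq\R^{\supp(x)}$. Given $i\notin\supp(x)$, choose $J\supseteq\supp(x)$ with $|J|=s$ and $i\notin J$. Let $z^n$ be $x$ with $1/n$ added to each coordinate in $J$, and let $t_n=n^{-2}$. For large $n$ the vector $z^n+t_nd^n$ is positive on $J$, which forces $d^n_i=0$. Hence $d_i=0$.

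For $k\ge1$ the projection $p=\nabla^C_\Omega r(x^k)$ is therefore supported in $\Gamma^k$, and Lemma \ref{step}(b) gives $\|p\|^2=-\langle\nabla r(x^k),p\rangle\le v_{k-1}\|p\|$. So $\|\nabla^C_\Omega r(x^k)\|=O(q^k)$.

\subsection{Termination of the Line Search}

By (\ref{descent}), a trial stepsize $\alpha$ passes the test in Step 1 whenever $\alpha(1-\alpha L)\ge\sigma$. If some $\bar\alpha\beta^m$ with $m\ge1$ has this property, as happens for all small $\sigma$, then every line search terminates and $\alpha_k\ge\bar\alpha\beta^m$. In that situation the stationarity of $x^*$ follows from the last display in the proof of Theorem \ref{main} alone.

The parameter ranges in Step 0 do not by themselves ensure termination. Take $s=1$ and
\[
A=\begin{pmatrix}4&-2&0\\0&1&-1\end{pmatrix},\qquad b=\begin{pmatrix}2\\11\end{pmatrix},\qquad
\bar\alpha=\frac1{21},\qquad\beta=\frac1{10},\qquad\sigma=\frac1{100},
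\]
so that $L=11+\sqrt{85}<21$. Then $x^1=(\frac8{21},0,0)^T$ and $-\nabla r(x^1)=\frac1{21}(40,211,-231)^T$. The point $x^1(\bar\alpha)$ has support $\{2\}$, so backtracking starts. Each trial $\alpha\le\frac1{210}$ keeps the support $\{1\}$ and lowers $r$ by at most $\alpha(\frac{40}{21})^2$, while the test demands $\frac1{200}(\frac{40}{21})^2$. So $x^2$ is undefined.

Thus the existence of the sequence is a hypothesis, both here and in \cite[Theorem 4.2]{PXZ}. Our theorems cover every sequence that is generated, for all parameters allowed in Step 0.

\subsection{The Model without Nonnegativity}

The proofs in Sections 2 and 3 use only three geometric properties of $\Omega$. It is closed; a nonzero coordinate can be perturbed within it; and it contains the segment between any two of its points with nested supports. The set $S$ has the same properties. Also, Lemma \ref{step} holds for the constant stepsize $\alpha_k=\bar\alpha<1/L$ from any feasible starting point. So both theorems hold for GSPA over $S$ and for IHT. In particular, $s$-regularity can be dropped from \cite[Theorem 3.2]{BE}.

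\section{Conclusion}

We have shown that the iterates of GSPA converge R-linearly to a local minimizer of model (\ref{p}) for every measurement matrix. The proof rests on the recursion (\ref{key}), which comes from comparing iterates with a common support. The only remaining role of $s$-regularity is to guarantee quadratic growth at the limit. The rate is asymptotic, since the proof gives no bound on the index $K$.

\end{document}
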